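# On the number of barriers in optimal periodic dividend strategies for spectrally negative Lévy processes with fixed transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that dividends can be paid only at Poissonian times and that each payment costs $\kappa$. A periodic $(b_u,b_l)$ strategy is known to be optimal when the surplus is a spectrally negative Lévy process with a completely monotone Lévy density (Avanzi, Lau and Wong, 2020). We determine how many lower barriers may be needed without that assumption, for fixed decision and discount rates.

Let $\psi$ be the Laplace exponent and $\phi$ its right inverse. For every spectrally negative Lévy process, $O(\phi_{1/\sqrt\kappa})$ lower barriers suffice as $\kappa\downarrow0$. Moreover, $n$ lower barriers come within $O(\psi(n)^{-2})$ of the optimal value, uniformly in $\kappa\in[0,1]$.

Both orders are attained in the worst case. To any completely monotone model, add a sufficiently large portfolio with exponential claims. An arbitrarily small relative change of the claim density, depending on $\kappa$ or $n$, then gives matching lower bounds. The worst-case number of barriers has order $\kappa^{-1/2}$ in the Cramér–Lundberg model and $\kappa^{-1/4}$ with a Brownian component. One claim density, independent of $\kappa$, attains the bound up to a factor $\log^2(1/\kappa)$.

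*Keywords:* Optimal periodic dividends; SNLP; Fixed transaction costs; Band strategies.

## 1. Introduction

The dividend problem of de Finetti (1957) owes much of its appeal to solutions that are described by one or two levels. Such solutions are not guaranteed. In the Cramér–Lundberg model the optimal strategy is in general a band strategy (Gerber, 1969). Azcue and Muler (2005) gave an example with two bands, and Albrecher and Garcia Flores (2023) computed one with four. For spectrally negative Lévy processes ("SNLP"), a single barrier is optimal if the Lévy density is completely monotone (Loeffen, 2008), or more generally if the Lévy tail is log-convex (Loeffen and Renaud, 2010).

Two frictions make the model more realistic. The first is that dividends are decided periodically (Albrecher, Cheung and Thonhauser, 2011; Noba, Pérez, Yamazaki and Yano, 2018). The second is a fixed cost $\kappa$ per payment (Loeffen, 2009a). Avanzi, Lau and Wong (2020) combined the two. Under complete monotonicity, they proved that it is optimal to pay down to one level $b_l$ whenever the surplus at a Poissonian decision time is at least $b_u$.

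Much less is known for general jumps. With continuous decisions, Avram, Palmowski and Pistorius (2015) construct the optimal bands recursively, with or without a fixed cost. Miao (2026) shows that, without costs, barriers fail at suitable parameters for every non-exponential claim law with a continuous non-decreasing hazard rate. We are not aware of earlier results on the order of the number of barriers in terms of the cost.

In this paper, we find that order for Poissonian decisions. Theorem 6.1 gives upper bounds for every SNLP. Theorem 8.2 gives matching examples whose Lévy densities lie within a factor $1\pm\varepsilon$ of a completely monotone one. The worst cases over the claim distribution include the following.

| Type of surplus | Lower barriers needed | Loss with $n$ lower barriers |
|---|---|---|
| Cramér–Lundberg | $\kappa^{-1/2}$ | $n^{-2}$ |
| with an $\alpha$-stable part, $1<\alpha<2$ | $\kappa^{-1/(2\alpha)}$ | $n^{-2\alpha}$ |
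| with a Brownian part | $\kappa^{-1/4}$ | $n^{-4}$ |

**Remark 1.1.** We count lower barriers because the number of upper barriers admits no bound at all. Theorem 8.4 gives a smooth claim density for which the payment region has infinitely many components at a fixed $\kappa>0$.

Sections 2 and 3 introduce the model and the scale functions, and Section 4 contains a verification lemma. The upper bounds are proved in Sections 5 and 6. The examples are constructed in Sections 7 and 8, and Section 9 concludes.

## 2. The model

Let $Y$ be a Lévy process without positive jumps whose paths are not non-increasing. A positive linear drift is allowed. Its Laplace exponent is
$$\psi_Y(z)=cz+\frac{\sigma^2}{2}z^2+\int_{(0,\infty)}\big(e^{-zy}-1+zy1_{\{y<1\}}\big)\Upsilon(dy).$$
The surplus before dividends is
$$X(t)=x+Y(t)-S(t),$$
where $S$ is an independent compound Poisson process with rate $\lambda\ge0$ and claim distribution $F$ on $(0,\infty)$. We write $\psi$ for the Laplace exponent of $X$. Taking $\lambda=0$ gives an arbitrary SNLP. We separate $S$ from $Y$ so that the worst case over $F$ can be studied.

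Decisions are made at the jump times $T_1<T_2<\cdots$ of an independent Poisson process with rate $\gamma>0$. An admissible strategy $\pi$ pays an adapted amount $\xi_i\in[0,X^\pi(T_i-)]$ at $T_i$, where $X^\pi$ is the surplus net of dividends. Let $\tau^\pi=\inf\{t:X^\pi(t)<0\}$ and let $\delta>0$ be the discount rate. For $\kappa\in[0,1]$, define
$$V_\kappa(x;\pi)=\mathbb E_x\sum_{i\ge1}e^{-\delta T_i}(\xi_i-\kappa)1_{\{\xi_i>0\}}1_{\{T_i\le\tau^\pi\}},\qquad v_\kappa(x)=\sup_\pi V_\kappa(x;\pi).$$

**Definition 2.1.** For $B\subset[0,\infty)$, let $\Pi(B)$ be the set of admissible strategies under which every positive dividend leaves the surplus in $B$. The points of $B$ are called *lower barriers*. Let $N_\kappa$ be the least cardinality of a set $B$ such that, for each $x\ge0$, some strategy in $\Pi(B)$ attains $v_\kappa(x)$. The *loss with $n$ lower barriers* is
$$\mathcal E_\kappa(n)=\inf_{\#B\le n}\ \sup_{x\ge0}\Big(v_\kappa(x)-\sup_{\pi\in\Pi(B)}V_\kappa(x;\pi)\Big).$$

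A strategy in $\Pi(B)$ may use the whole past to decide whether to pay and which barrier to use. Clearly $\mathcal E_\kappa(n)>0$ implies $N_\kappa>n$. The theorem of Avanzi, Lau and Wong (2020) gives $N_\kappa=1$ under complete monotonicity.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $(Y,\lambda,\gamma,\delta)$, and in Section 8 on $\varepsilon$. They never depend on $F$ or $\kappa$.

## 3. Scale functions

A hat denotes a Laplace transform. In convolutions, functions on $[0,\infty)$ are extended by zero. For $q>0$, let $\phi_q$ be the positive root of $\psi=q$. The scale function $W_q$ is the continuous increasing function on $[0,\infty)$ with $\widehat W_q=1/(\psi-q)$ on $(\phi_q,\infty)$. Its Stieltjes measure $dW_q$ includes the atom $W_q(0)$ at zero. We abbreviate $W=W_\delta$, and use a superscript $Y$ for the quantities associated with $Y$.

We use the following known facts. For (S1)–(S3), see Kuznetsov, Kyprianou and Rivero (2012), Kyprianou (2014, Chapter 8) and Loeffen and Renaud (2010). For (S4), see Loeffen (2009b).

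**(S1)** $W_q$ is positive and log-concave on $(0,\infty)$. In particular, it has a density $W_q'$ of bounded variation on compact subsets of $(0,\infty)$.

**(S2)** If $\sigma=0$ and the Lévy measure is infinite, then $W_q'(0+)=\infty$.

**(S3)** The supremum of $X-x$ up to an independent exponential time of rate $q$ is exponential with rate $\phi_q$. If $\tau$ is the ruin time without dividends, then
$$\mathcal Kg(x):=\mathbb E_x\big[e^{-\delta T_1}g(X(T_1));T_1\le\tau\big]=\gamma\int_0^\infty\big(e^{-\phi_{\gamma+\delta}y}W_{\gamma+\delta}(x)-W_{\gamma+\delta}(x-y)\big)g(y)\,dy.\tag{3.1}$$

**(S4)** If the Lévy density is completely monotone, then $e^{\phi_qx}/\psi'(\phi_q)-W_q(x)$ is completely monotone on $(0,\infty)$.

Put $\bar F(y)=F((y,\infty))$. Since $\psi(z)=\psi_Y(z)-\lambda z\widehat{\bar F}(z)$, expanding $z/(\psi(z)-q)$ in a geometric series gives
$$dW_q=\sum_{k\ge0}(dW_q^Y)^{*(k+1)}*(\lambda\bar F)^{*k}.\tag{3.2}$$
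Series of this type are used by Chan, Kyprianou and Savov (2011) to study smoothness. As $0\le\bar F\le1$, we have
$$dW^Y_q\le dW_q\le dW^Y_{q+\lambda},\qquad \phi_q^Y\le\phi_q\le\phi^Y_{q+\lambda}.\tag{3.3}$$

It is convenient to replace $\psi$ by
$$\Psi(R)=c_\Psi\Big(R+\sigma^2R^2+\int_{(0,1)}\min(R^2y^2,Ry)\,\Upsilon(dy)\Big),$$
where $c_\Psi$ is chosen so that $\Psi(1)=1$. Note that
$$t\Psi(R)\le\Psi(tR)\le t^2\Psi(R),\qquad t\ge1,\ R>0.\tag{3.4}$$
For $\kappa\in(0,1]$, define $R_\kappa\ge1$ by $\Psi(R_\kappa)=\kappa^{-1/2}$.

**Lemma 3.1.** For $\operatorname{Re}z\ge1$, we have $|\psi(z)|+|z\psi'(z)|\lesssim\Psi(|z|)$. There is an $a\ge1$, independent of $F$, such that $|\psi(z)-\delta|\asymp\Psi(|z|)$ for $\operatorname{Re}z\ge a$. Consequently $a>\phi_\delta$, and
$$R_\kappa\asymp\phi_{1/\sqrt\kappa}\quad(0<\kappa\le1),\qquad\Psi(n)\asymp\psi(n)\quad(n\text{ large}).$$

*Proof.* See Appendix A. ∎

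## 4. Verification lemma

Define
$$h_\kappa(x)=v_\kappa(x)-x,\qquad H_\kappa(x)=\mathcal Mh_\kappa(x):=\max\Big\{h_\kappa(x),\ \max_{[0,x]}h_\kappa-\kappa\Big\}.$$
We omit the subscript when no confusion can arise, and write $\iota(x)=x$. The *regret* of paying $\xi$ from a surplus $y$ is
$$r(y,\xi)=H(y)-h(y-\xi)+\kappa1_{\{\xi>0\}}\ge0.$$
The next lemma is standard dynamic programming; compare Albrecher, Bäuerle and Thonhauser (2011).

**Lemma 4.1.** The function $h$ is continuous, $H$ is bounded, and $v_\kappa=\mathcal K(\iota+H)$. For every admissible $\pi$,
$$v_\kappa(x)-V_\kappa(x;\pi)=\mathbb E_x\sum_{i\ge1}e^{-\delta T_i}r\big(X^\pi(T_i-),\xi_i\big)1_{\{T_i\le\tau^\pi\}}.\tag{4.1}$$
Let $b(y)$ be the smallest maximiser of $h$ on $[0,y]$. It is optimal to pay down to $b(y)$ when $H(y)>h(y)$, and to pay nothing otherwise.

*Proof.* Put $\beta=\gamma/(\gamma+\delta)$. By (S3),
$$\mathcal K1\le\beta,\qquad 0\le\mathcal K\iota(x)\le\beta(x+1/\phi_{\gamma+\delta}).\tag{4.2}$$
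The operator $\mathcal M$ takes continuous functions that are bounded above to bounded continuous functions, and does not increase uniform distances. Hence
$$H\mapsto\mathcal M\big(\mathcal K(\iota+H)-\iota\big)\tag{4.3}$$
is a $\beta$-contraction on the bounded continuous functions. For now, let $H$ denote its fixed point, put $u=\mathcal K(\iota+H)$ and $h=u-\iota$, and define $r$ accordingly. Then
$$(\xi-\kappa)1_{\{\xi>0\}}+u(y-\xi)=y+H(y)-r(y,\xi).$$

Apply this identity and the strong Markov property at $T_1,\dots,T_n$. Since $u$ grows at most linearly, the remainder $\mathbb E_x[e^{-\delta T_n}u(X^\pi(T_n));T_n\le\tau^\pi]$ is $O(\beta^n(1+x+n))$ by (S3). Letting $n\to\infty$ gives (4.1) with $u$ in place of $v_\kappa$. The stated strategy has zero regret, so it is optimal and $u=v_\kappa$. ∎

The optimal strategy just described uses the lower barriers
$$B_\kappa=\{b(y):H(y)>h(y)\},$$
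so $N_\kappa\le\#B_\kappa$. Since $\sum_i\mathbb Ee^{-\delta T_i}=\gamma/\delta$, we also have
$$0\le v_0-v_\kappa\le\kappa\gamma/\delta.\tag{4.4}$$

**Lemma 4.2.** Let $L=\gamma/(\delta\phi^Y_{\gamma+\delta})$. Then $B_\kappa\subset[0,L]$ and $-1\le H\le L$. The function $h$ is locally absolutely continuous, with
$$h'=CW'-1-dW*f,\tag{4.5}$$
where
$$f(x)=\gamma\big(H(x)-h(x)\big)\in[0,\gamma(x+L)],\qquad C=\gamma\int_0^\infty e^{-\phi_{\gamma+\delta}y}\big(y+H(y)\big)dy.$$
Moreover,
$$\frac{\gamma e^{-\phi_{\gamma+\delta}}}{\phi_{\gamma+\delta}^2}\le C\le\frac{\gamma(\gamma+\delta)}{\delta\phi_{\gamma+\delta}^2}.\tag{4.6}$$

*Proof.* By (4.2),
$$h(x)\le\beta(1/\phi_{\gamma+\delta}+\sup h)-(1-\beta)x.$$
Thus $h$ attains its supremum at some $x^*$, and $x^*+\sup h\le\gamma/(\delta\phi_{\gamma+\delta})\le L$. Since $\sup h\ge h(0)\ge0$, we get $b(y)\le x^*\le L$ and $-1\le H\le\gamma/(\delta\phi_{\gamma+\delta})$. Together with $h\ge-\iota$ and $y+H(y)\ge(y-1)^+$, this gives the bounds on $f$ and $C$.

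By (3.1), $v_\kappa=CW_{\gamma+\delta}-W_{\gamma+\delta}*(\gamma v_\kappa+f)$. Taking Laplace transforms gives $(\psi-\delta)\hat v_\kappa=C-\hat f$. Hence $v_\kappa=CW-W*f$, and (4.5) follows. ∎

## 5. The derivative of the value function

Between two lower barriers, $h'$ must change sign. Our goal is therefore to approximate $h'$ by functions with few sign changes. We distinguish three cases:

- **(A)** $\sigma=0$ and $\Upsilon$ is infinite;
- **(B)** $\sigma=0$ and $\Upsilon$ is finite;
- **(C)** $\sigma>0$.

**Lemma 5.1.** There is an $x_0\in[0,L)$, independent of $F$ and $\kappa$, with $x_0>0$ in case (A) and $x_0=0$ otherwise, such that:

1. $f=0$ on $[0,x_0]$ and $B_\kappa\subset[x_0,L]$;
2. on $[x_0,L]$, the functions $h$ and $f$ are Lipschitz, and $h'$ and $f'$ have supremum norm and total variation $\lesssim1$.

*Proof.* By (3.3) and Lemma 4.2, $C\asymp1$ and $dW*f\lesssim1$ on $[0,L]$. In case (A), $W'\ge(W^Y_\delta)'$, which tends to infinity at zero by (S2). Thus (4.5) makes $h$ strictly increasing on a fixed interval $[0,x_0]$, and assertion 1 follows. In the other cases, assertion 1 only requires $H(0)=h(0)$, which is clear.

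Next, $(W^Y_\delta)'$ has bounded variation on $[x_0,L]$.

- In case (A), this is (S1).
- In case (B), let $d>0$ be the linear drift of $Y$ and $k(x)=\delta+\Upsilon((x,\infty))$. Then $\psi_Y(z)-\delta=z(d-\hat k(z))$, so $(W^Y_\delta)'=d^{-1}k*dW^Y_\delta$. The function $k$ is bounded and monotone.
- In case (C), $\psi_Y(z)-\delta=z^2(\sigma^2/2+\hat k(z))$, where
$$k(x)=c-\delta x+\int_{(0,1)}(y-x)^+\Upsilon(dy)-\int_{[1,\infty)}(x\wedge y)\,\Upsilon(dy).$$
Since $\int_0^\infty e^{-zx}|k(x)|dx\to0$ as $z\to\infty$, a geometric series shows that $z^2/(\psi_Y(z)-\delta)$ is the transform of a locally finite signed measure. Its distribution function is $(W^Y_\delta)'$.

By (3.2), $W'=(W^Y_\delta)'+\lambda\bar F*dW^Y_\delta*dW$, and $\bar F$ has variation at most 2 on $\mathbb R$. Hence $W'$ has supremum and variation $\lesssim1$ on $[x_0,L]$. By (4.5), $h$ is Lipschitz there with constant $\lesssim1$, and so are $H$ and $f$. As $f$ vanishes up to $x_0$, the same holds for $dW*f$. A second use of (4.5) bounds the variation of $h'$.

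We can now choose a convex function $Q$ on $[x_0,L]$, with $|Q'|\lesssim1$, such that $h+Q$ is convex. Where $H=h$, the function $h+Q$ touches $H+Q$ from below. Where $H>h$, the function $H$ is locally constant. So the continuous function $H+Q$ has a local supporting line at each interior point, and is therefore convex. Its slope is $\lesssim1$ in absolute value. This bounds the variation of $H'$, and hence that of $f'$. ∎

The next proof uses the classical method of dyadic Fourier decomposition. The weight $x^2$ damps the singularity of $W$ at the origin, and this is what produces the square of $\Psi$.

**Lemma 5.2.** For every $R\ge1$, there is a function $p$ which is a polynomial of degree at most 5 on each interval $[k/R,(k+1)/R)$ and satisfies
$$\int_0^L\big|x^2e^{-ax}h'(x)-p(x)\big|\,dx\lesssim\frac{R}{\Psi(R)^2}.$$

*Proof.* Put $\tilde f(x)=f(x\wedge L)$. By Lemma 5.1, the distributional derivative $\mu=\tilde f''$ on $\mathbb R$ is a signed measure on $[0,L]$ of total variation $\lesssim1$. Define the integrable functions
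$$g_1(x)=x^2e^{-ax}W'(x),\qquad g_2(x)=e^{-ax}(dW*\tilde f)(x).$$
On $[0,L]$, (4.5) gives $x^2e^{-ax}h'=Cg_1-x^2(g_2+e^{-ax})$. It suffices to approximate $g_1$, $g_2$ and $e^{-ax}$ by piecewise cubics with the stated error. For $e^{-ax}$, Taylor's formula gives an error $\lesssim R^{-4}\le R/\Psi(R)^2$.

Write $z=a+i\theta$ and $\Delta=\psi(z)-\delta$. As functions of $\theta$, the Fourier transforms of $g_1$ and $g_2$ are
$$\Big(\frac z\Delta\Big)''=-\frac{2\psi'}{\Delta^2}+\frac{2z(\psi')^2}{\Delta^3}-\frac{z}{\Delta^2}\,\psi''\qquad\text{and}\qquad\frac{1}{z\Delta}\,\hat\mu(z).$$
Here $\psi''(z)$ is the Fourier transform of $y^2e^{-ay}(\Upsilon+\lambda F)(dy)$ plus an atom $\sigma^2$ at zero. This measure has mass $\lesssim1$, so in particular $|\psi''(z)|\lesssim1$.

By Lemma 3.1 and $\Psi(|z|)\le|z|^2$, each of the four functions
$$M(\theta)=\frac{\psi'}{\Delta^2},\quad\frac{z(\psi')^2}{\Delta^3},\quad\frac z{\Delta^2},\quad\frac1{z\Delta}$$
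satisfies
$$|M(\theta)|\lesssim\frac{|z|}{\Psi(|z|)^2},\qquad|M'(\theta)|\lesssim\frac1{\Psi(|z|)^2}.\tag{5.1}$$
It is therefore enough to approximate a function whose Fourier transform is $M$ times that of a measure $\nu$ of total variation $\lesssim1$.

Take a smooth partition of unity $(\chi_j)_{j\ge0}$ in $\theta$, with $\chi_j$ supported where $|z|\asymp2^j$ and $|\chi_j'|\lesssim2^{-j}$. Let $k_j$ be the inverse Fourier transform of $\chi_jM$. The Carlson–Beurling inequality, a consequence of Cauchy–Schwarz and Plancherel, gives $\|k_j\|_1^2\lesssim\|\chi_jM\|_2\|(\chi_jM)'\|_2$. Applying it also to $\theta^4\chi_jM$, we obtain from (5.1)
$$\|k_j\|_1\lesssim\frac{2^j}{\Psi(2^j)^2},\qquad\|k_j^{(4)}\|_1\lesssim\frac{2^{5j}}{\Psi(2^j)^2}.$$

The function to be approximated is $\sum_jk_j*\nu$. Split it into $g_{\rm low}$, the sum over $2^j\le R$, and the remainder $g_{\rm high}$. By (3.4),
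$$\|g_{\rm high}\|_1\lesssim\sum_{2^j>R}\frac{2^j(R/2^j)^2}{\Psi(R)^2}\lesssim\frac R{\Psi(R)^2},\qquad
\|g_{\rm low}^{(4)}\|_1\lesssim\sum_{2^j\le R}\frac{2^{5j}(R/2^j)^4}{\Psi(R)^2}\lesssim\frac{R^5}{\Psi(R)^2}.$$
On each interval of the mesh, replace $g_{\rm low}$ by its cubic Taylor polynomial. The total $L^1$ error is at most $R^{-4}\|g^{(4)}_{\rm low}\|_1$, which completes the proof. ∎

## 6. An upper bound on the number of barriers

**Theorem 6.1.** For every $(Y,\lambda,\gamma,\delta)$ as in Section 2, uniformly in the claim distribution $F$,
$$N_\kappa\lesssim R_\kappa\asymp\phi_{1/\sqrt\kappa},\qquad0<\kappa\le1,$$
and, for all large $n$,
$$\sup_{0\le\kappa\le1}\mathcal E_\kappa(n)\lesssim\Psi(n)^{-2}\asymp\psi(n)^{-2}.$$

*Proof.* Let $b<b'$ belong to $B_\kappa$, with $b=b(y)$ and $h(y)<h(b)-\kappa$. Since $b'$ is a smallest maximiser, $h(b')>h(b)$, and so $b<y<b'$. Thus $h$ both falls and rises by more than $\kappa$ within $[b,b']$. It follows that $\int_b^{b'}|h'-p|>\kappa$ for any function $p$ that is non-negative, or non-positive, on $(b,b')$.

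Suppose that an interval $J$ can be cut into $k$ intervals, on each of which $p$ does not change sign. Among the gaps of any finite subset of $B_\kappa\cap J$, at most $k-1$ contain a cut. Hence
$$\#(B_\kappa\cap J)\le k+\frac1\kappa\int_J|h'-p|.\tag{6.1}$$
Apply this to the function of Lemma 5.2 divided by $x^2e^{-ax}$. For $0<s<t\le L$ and $R\ge1$, we get
$$\#(B_\kappa\cap[s,t])\lesssim1+R(t-s)+\frac{R}{\kappa s^2\Psi(R)^2}.\tag{6.2}$$

*Case (A).* Take $[s,t]=[x_0,L]$ and $R=R_\kappa$ in (6.2).

*Case (B).* Here $R_\kappa\asymp\kappa^{-1/2}$. By Lemma 5.1, a step function with mesh $1/R$ approximates $h'$ in $L^1[0,L]$ with error $\lesssim1/R$. Use (6.1) with $R=\kappa^{-1/2}$.

*Case (C).* Here $\Psi(R)\asymp R^2$ for $R\ge1$, and $R_\kappa\asymp\kappa^{-1/4}$. On $[2^{-j}L,2^{1-j}L]$, use (6.2) with $R=(2^{3j}/\kappa)^{1/4}$. This bounds the number of barriers there by a multiple of $1+(2^j\kappa)^{-1/4}$. The sum over $1\le j\le\lceil\log_2(1/\kappa)\rceil$ is $\lesssim\kappa^{-1/4}$. The remaining interval has length at most $\kappa L$. By Lemma 5.1 and (6.1) with $p=0$, it contains $\lesssim1$ barriers.

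In all cases, $\#B_\kappa\le KR_\kappa$ for a constant $K$. For $n\ge K$, put $\kappa_n=\Psi(n/K)^{-2}$. If $\kappa\ge\kappa_n$, then $\mathcal E_\kappa(n)=0$. If $\kappa<\kappa_n$, use the strategy of Lemma 4.1 for the cost $\kappa_n$. It has at most $n$ lower barriers. By (4.4), its value at cost $\kappa$ is at least $v_{\kappa_n}\ge v_\kappa-\kappa_n\gamma/\delta$. ∎

## 7. The choice of the claim distribution

We now reverse the problem: we prescribe the shape of $h$ on an interval, and solve for the claim density.

Let $Y^0$ be any Lévy process without positive jumps that has a completely monotone Lévy density. The zero density is allowed, and so is $Y^0\equiv0$. Write $\psi^0$ for its Laplace exponent. From now on,
$$Y(t)=Y^0(t)+\lambda t.\tag{7.1}$$
The function $\Psi$ does not depend on $\lambda$.

Fix $\varepsilon\in(0,1)$. Let $\mathcal F_\varepsilon$ consist of the distributions with density $e^{-y}+\rho(y)$, where $\rho$ is continuous, is supported in $[2,6]$, and satisfies $|\rho(y)|\le\varepsilon e^{-y}$. For $\rho=0$, the model is covered by Avanzi, Lau and Wong (2020). The added portfolio is close to break-even, a regime that Miao (2026) also uses to obtain counterexamples.

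For $g\in C_c^\infty(\mathbb R)$, define
$$\|g\|_*=\int_{\mathbb R}\frac{\Psi(|z|)^2}{|z|}\,|\hat g(z)|\,d\theta,\qquad z=1+i\theta.$$
Fourier inversion gives $|g(x)|\le e^x\|g\|_*$.

**Lemma 7.1.** Given $Y^0,\gamma,\delta,\varepsilon$, there are $\eta>0$ and $\lambda_0$ such that the following holds for every $\lambda\ge\lambda_0$. Let $g=\sum_{j\ge1}g_j$, where the $g_j\in C_c^\infty(\mathbb R)$ are real, vanish on $(-\infty,3]$, and satisfy $\sum_j\|g_j\|_*\le\eta$. Put
$$D(x)=\max_{0\le s\le t\le x}\Big(-\int_s^tg\Big).$$
Then, for each $\kappa\in[0,1]$, there is an $F\in\mathcal F_\varepsilon$ for which $h_\kappa$ is non-decreasing on $[0,3]$ and
$$g(x)-\tfrac1{100}\big(D(x)-\kappa\big)^+\le h_\kappa'(x)\le g(x),\qquad3\le x\le4.\tag{7.2}$$
If the sum defining $g$ is finite, then $F$ has a $C^\infty$ density.

*Proof.* For $F\in\mathcal F_\varepsilon$, we have
$$\psi(z)-\delta=\lambda\big(\Delta_\lambda(z)+\hat\rho(z)\big),\qquad\Delta_\lambda(z)=\frac{z^2}{1+z}+\frac{\psi^0(z)-\delta}{\lambda}.\tag{7.3}$$

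*Step 1: the unperturbed model.* Let $U$ denote $\lambda W$ when $\rho=0$, so that $\widehat U=1/\Delta_\lambda$. As $\lambda\to\infty$, the continuity theorem for Laplace transforms gives $U(x)\to1+x$ for $x>0$.

By (S4), $U'$ is a positive mixture of real exponentials. It is therefore convex, and extends analytically to the right half-plane with
$$|U'(x+iy)|\le U'(x)\le U(2x)/(2x).$$
By Montel's theorem, $U'\to1$ in $C^k[1,5]$ for every $k$. Convexity then gives
$$m:=\inf_{(0,4]}U'\to1.$$
Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $[2,5]$ and equal to 1 on $[3,4]$. Put $g_0=\chi\,(m-U')$. Then $g_0\to0$ in $C^5$. Since $\Psi(|z|)^2/|z|\le|z|^3$, it follows that $\|g_0\|_*\to0$.

*Step 2: prescribing the scale function.* For $j\ge0$, let
$$\rho_j(x)=\frac1{2\pi}\int_{\mathbb R}e^{zx}\,\frac{\Delta_\lambda(z)^2}{z}\,\hat g_j(z)\,d\theta,\qquad z=1+i\theta.$$
This function is real and smooth. Moving the contour to the right shows that it vanishes for $x\le2$. The upper bound of Lemma 3.1 also holds for $\psi^0$, so $|\rho_j(x)|\le K_0e^x\|g_j\|_*$ with $K_0$ independent of $\lambda\ge1$. Comparing Laplace transforms gives
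$$U*U*\rho_j(x)=\int_0^xg_j.\tag{7.4}$$

Fix a smooth cut-off $\omega$, equal to 1 on $(-\infty,4]$ and 0 on $[5,\infty)$, and a smooth probability density $\vartheta$ supported in $[5,6]$. Define
$$\tilde\rho=-\omega\Big(\rho_0+m\sum_{j\ge1}\rho_j\Big),\qquad\rho=\tilde\rho-\vartheta\int\tilde\rho+s\vartheta',\qquad|s|\le s_0.$$
First choose $s_0>0$ with $s_0\|\vartheta'\|_\infty\le\varepsilon e^{-6}/2$. Then choose $\eta$ small and $\lambda_0$ large, so that $1/2\le m\le2$ and
$$\Big\|\tilde\rho-\vartheta\int\tilde\rho\Big\|_\infty\le\min\{\varepsilon e^{-6}/2,\ s_0/32\}.$$
Since $\int\rho=0$, each $s$ defines an $F\in\mathcal F_\varepsilon$. Its mean $\mu_F$ satisfies $|\mu_F-(1-s)|\le s_0/2$.

By (7.3), $\lambda W=U-U*\rho*(\lambda W)$. As $\rho$ vanishes on $[0,2]$, we have $\lambda W=U$ on $[0,2]$, and hence $\lambda W=U-U*U*\rho$ on $[0,4]$. By (7.4),
$$\lambda W(x)=U(x)+\int_0^x(g_0+mg),\qquad0\le x\le4.$$
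Therefore, whatever the value of $s$,
$$\frac\lambda mW'\ge1\ \text{ on }(0,3],\qquad\frac\lambda mW'=1+g\ \text{ on }[3,4].\tag{7.5}$$
Also, $\lambda W(4)$ stays bounded as $\lambda\to\infty$. We increase $\lambda_0$ so that $\gamma W(4)\le1/200$.

*Step 3: choosing $s$ so that $C=\lambda/m$.* The second moment of $F$ is at most 4. Hence, for $\theta>0$,
$$\lambda(1-\mu_F)\theta\le\psi(\theta)-\psi^0(\theta)\le\lambda\big((1-\mu_F)\theta+2\theta^2\big).$$
The following statements hold for large $\lambda$, uniformly in $g$ and $\kappa$.

- If $s=s_0$, then $\psi(\theta)>\gamma+\delta$ at $\theta=4(\gamma+\delta)/(\lambda s_0)$. So $\phi_{\gamma+\delta}=O(1/\lambda)$, and (4.6) gives $C>2\lambda$.
- If $s=-s_0$, then $\psi(s_0/8)<0$. So $\phi_{\gamma+\delta}\ge s_0/8$, and (4.6) gives $C<\lambda/2$.

Moreover, $C$ is continuous in $s$. Indeed, $\phi_{\gamma+\delta}$ is continuous in $s$, and by (3.2) so is $W_{\gamma+\delta}$, locally uniformly. By (3.1), the iterates of (4.3) started from zero are jointly continuous in $(s,x)$. They converge to $H$ uniformly in both variables, because $|H|\le L+1$. The intermediate value theorem now provides an $s$ with $C=\lambda/m$.

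*Step 4: the remaining term in (4.5).* For $x\le4$, put $f^*(x)=\max_{[0,x]}f$. Then
$$0\le(dW*f)(x)\le f^*(x)/(200\gamma).$$
By (4.5) and (7.5), any fall of $h$ within $[0,x]$ is at most $D(x)+f^*(x)/(50\gamma)$. Since $f(x)=\gamma(\max_{[0,x]}h-h(x)-\kappa)^+$, we obtain
$$f^*(x)\le\gamma(D(x)-\kappa)^++f^*(x)/50.$$
Thus $0\le dW*f\le(D-\kappa)^+/100$ on $[0,4]$. As $D=0$ on $[0,3]$, both assertions follow from (4.5) and (7.5). ∎

## 8. Sharpness

We fix $\lambda\ge\lambda_0$ and take $g$ to be a sum of oscillations with an upward trend. The finer oscillations are placed further to the left. The error in (7.2) depends only on $g$ to the left of $x$, so the coarse oscillations cannot hide the fine ones.

**Lemma 8.1.** There is a constant $c_1\in(0,1]$ with the following property. Let $(\ell_j,R_j)$ be a finite or infinite sequence of positive pairs with
$$\ell_{j+1}\le\ell_j,\qquad\sum_j\ell_j\le1,\qquad R_{j+1}\ge2R_j,\qquad R_j\ell_j\ge128.$$
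Then there is one $F\in\mathcal F_\varepsilon$ such that, for every $j$,
$$\mathcal E_\kappa(n)\gtrsim\frac{\ell_j^2}{\Psi(R_j)^2}\qquad\text{whenever}\qquad n\le\frac{R_j\ell_j}{128}\quad\text{and}\quad0\le\kappa\le\frac{c_1\ell_j}{\Psi(R_j)^2}.$$
In particular, by (3.4), $N_\kappa>R_j\ell_j/128$ whenever $R_j\le\sqrt{c_1\ell_j}\,R_\kappa$.

*Proof.* Fix a smooth $w$ supported in $[0,1]$, equal to 1 on $[1/3,2/3]$ and monotone on either side. Put $t_j=3+\sum_{k>j}\ell_k$ and
$$A_j=\frac{c_0\ell_j}{\Psi(R_j)^2},\qquad g_j(x)=A_jR_j\,w\Big(\frac{x-t_j}{\ell_j}\Big)(1+2\cos R_jx).$$

For $\nu\in\{0,\pm R_j\}$, the transform of $w((x-t_j)/\ell_j)e^{i\nu x}$ at $z=1+i\theta$ has modulus $\lesssim\ell_j(1+\ell_j|\theta-\nu|)^{-5}$. Also $|z|\le2R_j(1+\ell_j|\theta-\nu|)$, so (3.4) gives
$$\frac{\Psi(|z|)^2}{|z|}\le8(1+\ell_j|\theta-\nu|)^3\,\frac{\Psi(R_j)^2}{R_j}.$$
Hence $\|g_j\|_*\lesssim c_0\ell_j$. Choose $c_0\in(0,1]$, independently of the sequence, so that $\sum_j\|g_j\|_*\le\eta$. Let $F$ be given by Lemma 7.1 with zero transaction cost, and put $c_1=c_0\delta/(\gamma+\delta)$.

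*The shape of $h_0$.* Fix $j$, and omit it from $A_j$, $R_j$ and $\ell_j$. Integration by parts shows that the integral of $g_k$ over any interval is at least $-8A_k$. Only the terms with $k\ge j$ contribute on $[0,t_j+\ell]$, and $A_{k+1}\le A_k/4$. So $D\le11A$ on that interval. By Lemma 7.1,
$$h_0(b)\le h_0(y)+12A,\qquad0\le b\le y\le t_j+\ell.\tag{8.1}$$

On the middle third of $[t_j,t_j+\ell]$, we have $g(x)=AR(1+2\cos Rx)$. Put $x_k=(2\pi k+2\pi/3)/R$, and consider those $k$ for which $[x_k,x_{k+1}]$ lies in this middle third. There are at least $R\ell/(6\pi)-2\ge R\ell/32$ of them. For each, let
$$J_k=x_k+\frac1R\Big[\frac{2\pi}3,\ \frac{2\pi}3+\frac14\Big].$$
We have $2\pi-0.11>6$ and $\int_{2\pi/3}^{4\pi/3+1/4}(1+2\cos t)\,dt<-5/4$. Hence (7.2) gives
$$h_0(x_{k+1})\ge h_0(x_k)+6A,\qquad h_0(y)\le h_0(x_k)-\tfrac54A\quad(y\in J_k).\tag{8.2}$$

*The regret.* Let $\kappa\le c_1\ell/\Psi(R)^2$, that is, $\kappa(1+\gamma/\delta)\le A$. For $y\in J_k$, (4.4) gives
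$$H_\kappa(y)\ge h_\kappa(x_k)-\kappa\ge h_0(x_k)-A.$$
Suppose that a decision at $y\in J_k$ leaves the surplus $b\le y$ and has regret less than $A/4$. Using $h_\kappa\le h_0$, (8.1) and (8.2), we obtain
$$h_0(x_k)-\tfrac54A<h_0(b)\le h_0(x_k)-\tfrac54A+12A.\tag{8.3}$$
By (8.2), this forces $b\ne y$, so a dividend is paid. Also by (8.2), a given $b$ satisfies (8.3) for at most two values of $k$.

Now let $\#B\le R\ell/128$. On at least $R\ell/64$ of the intervals $J_k$, every decision allowed in $\Pi(B)$ has regret at least $A/4$. These intervals have total length at least $\ell/256$. For $x=1$, the kernel in (3.1) is at least $\gamma e^{-4\phi_{\gamma+\delta}}W_{\gamma+\delta}(1)\gtrsim1$ on $[3,4]$, by (3.3). The first term of (4.1) therefore gives
$$v_\kappa(1)-V_\kappa(1;\pi)\gtrsim\ell A\qquad\text{for every }\pi\in\Pi(B).\qquad∎$$

**Theorem 8.2.** Let $Y^0$ be a Lévy process without positive jumps that has a completely monotone, possibly zero, Lévy density. Let $\gamma,\delta>0$ and $\varepsilon\in(0,1)$. In the model (7.1), with any fixed $\lambda\ge\lambda_0$, the following hold.

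1. For $0<\kappa\le1$,
$$\sup_{F\in\mathcal F_\varepsilon}N_\kappa\asymp\sup_FN_\kappa\asymp\phi^Y_{1/\sqrt\kappa}.$$
2. There is a $c_2>0$ such that, for all large $n$ and all $0\le\kappa\le c_2\psi_Y(n)^{-2}$,
$$\sup_{F\in\mathcal F_\varepsilon}\mathcal E_\kappa(n)\asymp\sup_F\mathcal E_\kappa(n)\asymp\psi_Y(n)^{-2}.$$
3. There is one $F\in\mathcal F_\varepsilon$ such that $N_\kappa\gtrsim\phi_{1/\sqrt\kappa}/\log^2(1/\kappa)$ for all small $\kappa>0$.
4. For every positive function $e$ with $e(\kappa)\to0$ as $\kappa\downarrow0$, there is one $F\in\mathcal F_\varepsilon$ such that
$$\limsup_{\kappa\downarrow0}\frac{N_\kappa}{e(\kappa)\,\phi_{1/\sqrt\kappa}}=\infty.$$

*Proof.* Lemma 3.1 applies to $Y$ as well as to $X$, so we may work with $R_\kappa$ and $\Psi$. The upper bounds are Theorem 6.1. For the lower bounds, we apply Lemma 8.1.

1. For small $\kappa$, use the single pair $(1,\sqrt{c_1}R_\kappa)$. For the remaining $\kappa$, it is enough that $N_\kappa\ge1$.

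2. Use the single pair $(1,128n)$.

3. Take $\ell_j=j^{-4/3}$ and $R_j=2^j$, starting from a sufficiently large index. Given a small $\kappa$, choose the largest $j$ with $2^jj^{2/3}\le\sqrt{c_1}R_\kappa$. Then $R_j\ell_j\gtrsim R_\kappa/j^2$. Since $R_\kappa\le\kappa^{-1/2}$, we have $j\lesssim\log(1/\kappa)$.

4. Take $\ell_j=4^{-j}$ and $R_j=2^{-j}\sqrt{c_1}R_{\kappa_j}$. Choose $\kappa_j\downarrow0$ so fast that $e(\kappa_j)\le16^{-j}$ and the conditions of Lemma 8.1 hold. Then $N_{\kappa_j}\gtrsim8^{-j}R_{\kappa_j}$, so the ratio at $\kappa_j$ is $\gtrsim2^j$. ∎

**Remark 8.3.** The table in Section 1 follows by taking $Y^0$ to be zero, a stable process or a Brownian motion. In fact, every growth rate that occurs in Theorem 6.1 is covered. Given any $(\sigma,\Upsilon)$, put
$$\psi^0(z)=\frac{\sigma^2}2z^2+\int_{(0,1)}\frac{z^2y^2}{1+zy}\,\Upsilon(dy).$$
This exponent has the completely monotone Lévy density $t\mapsto\int_{(0,1)}y^{-1}e^{-t/y}\Upsilon(dy)$. For $R\ge1$, the function $\psi^0(R)+\lambda R$ is comparable to the $\Psi$ built from $(\sigma,\Upsilon)$.

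We finally turn to the upper barriers.

**Theorem 8.4.** In the setting of Theorem 8.2, for every sufficiently small $\kappa>0$ there is an $F\in\mathcal F_\varepsilon$ with a $C^\infty$ density and the following property. In $[3,4]$, infinitely many intervals on which paying nothing has positive regret alternate with intervals on which every positive dividend has positive regret.

*Proof.* Take a smooth $\zeta$ that vanishes on $(-\infty,3]$, is non-increasing on $[3,7/2]$, is constant on $[5,\infty)$, and satisfies
$$\zeta(7/2+t)=-1+e^{-1/t}\sin(1/t),\qquad0<t\le1/2.$$
For $\kappa\le\min\{1,\eta/\|\zeta'\|_*\}$, apply Lemma 7.1 with $g=\kappa\zeta'$ and cost $\kappa$.

Since $\zeta\le0$ on $[3,4]$, the running maximum of $h$ equals $h(3)$ there. Also $(D(7/2+t)-\kappa)^+\le\kappa e^{-1/t}$. Integrating (7.2) gives
$$\sin(1/t)-\frac1{100}\le\frac{h(7/2+t)-h(3)+\kappa}{\kappa e^{-1/t}}\le\sin(1/t).$$
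The numerator thus changes sign infinitely often as $t\downarrow0$. Where it is negative, paying nothing has positive regret. Where it is positive, every positive dividend has positive regret. ∎

## 9. Conclusion

With Poissonian decision times and a fixed cost, finitely many lower barriers suffice for every SNLP, and their number is $O(\phi_{1/\sqrt\kappa})$. This order is attained in the worst case, arbitrarily close to certain models in which one lower barrier is optimal. The same holds for the loss $\psi(n)^{-2}$ from using only $n$ lower barriers.

Our constants are not explicit and depend on $\gamma$, so continuous decisions are not covered. We have also not decided whether one claim distribution, independent of $\kappa$, can attain the order $\phi_{1/\sqrt\kappa}$ exactly. By Theorem 8.2(4), no smaller order holds for all of them.

## Appendix A. Proof of Lemma 3.1

For $\operatorname{Re}u\ge0$, we have
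$$|e^{-u}-1+u|\le\min(|u|^2,2|u|),\qquad|1-e^{-u}|\le\min(|u|,2).$$
On $\operatorname{Re}z\ge1$, the process $S$ and the jumps of $Y$ of size at least 1 contribute $O(1)$ to both $\psi$ and $\psi'$, uniformly in $F$. The upper bounds follow. This argument applies to any Lévy process without positive jumps.

For the lower bound, we may assume by conjugation that $\operatorname{Im}z\ge0$. Put
$$E(u)=\frac{e^{-u}-1+u}u=\int_0^1(1-e^{-ut})\,dt.$$
Then
$$\frac{\psi(z)-\delta}z=c+I(z)+O(1/|z|),\qquad I(z)=\frac{\sigma^2}2z+\int_{(0,1)}yE(zy)\,\Upsilon(dy).$$

Let $u\ne0$ lie in the closed first quadrant. Then $\operatorname{Re}E(u)>0$. By the second mean value theorem,
$$\operatorname{Im}E(u)=\int_0^1e^{-t\operatorname{Re}u}\sin(t\operatorname{Im}u)\,dt\ge0.$$
Since $E(u)\sim u/2$ at zero and $E(u)\to1$ at infinity, $|E(u)|\asymp\min(|u|,1)$. All contributions to $I(z)$ lie in the same quadrant, so
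$$|I(z)|\gtrsim\sigma^2|z|+\int_{(0,1)}y\min(|z|y,1)\,\Upsilon(dy).$$

If $Y$ has unbounded variation, the right-hand side tends to infinity with $|z|$. It then dominates the other terms and is comparable to $\Psi(|z|)/|z|$. If $Y$ has bounded variation, then $\Psi(|z|)\asymp|z|$, and by dominated convergence $c+I(z)$ tends to the linear drift of $Y$, which is positive. In both cases, the lower bound holds for $\operatorname{Re}z\ge a$ once $a$ is large.

In particular, $\psi-\delta$ has no zero in $[a,\infty)$, so $a>\phi_\delta$, and $\psi(R)\asymp\Psi(R)$ for large $R$. Together with (3.3), this gives $\Psi(\phi_q)\asymp q$ for $q\ge1$. Taking $q=\kappa^{-1/2}$ and using (3.4), we obtain $\phi_{1/\sqrt\kappa}\asymp R_\kappa$. ∎
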